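# End-to-End Minimax Rates for Stochastic Trajectory Bellman Residual Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic trajectory Bellman residual minimization (Stochastic-TBRM) learns a multi-turn policy from logged episodes that carry one label each. Its $n^{-1/2}$ policy guarantee applies to an objective containing exact conditional expectations, which the logs do not provide. We prove a guarantee for a fitted auxiliary critic. Labels may be noisy, and only the optimal critic and its continuation value need be realizable. For fixed horizon and regularity constants, we determine the minimax rate for every coverage modulus and every sequence of auxiliary approximation errors. One estimator attains all these rates. It recovers the earlier guarantee when the auxiliary class is complete, has no error floor when the class is incomplete, and converges at rate $1/n$ under bounded density ratios in either case. A variant needs only $H$ least-squares regressions.

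## 1 Introduction

The log of an interactive agent usually records what happened at each turn and a single score for the episode. Learning from such logs requires assigning credit across turns while accounting for random responses from users and tools.

Yuan et al. (2025) treat deterministic transitions by minimizing a trajectory-level Bellman residual. Anonymous (2027) extend the method to stochastic transitions through an auxiliary critic. Their Theorem 3 bounds suboptimality by $\widetilde O(\sqrt{C_{\rm conc}\,d/n})$, where $d$ is the dimension of the critic class and $C_{\rm conc}$ is a $\chi^2$ coverage coefficient. That theorem uses the population auxiliary of every candidate critic, and the effect of estimating it is left open. Ren & Xie (2026) analyze a fully fitted method for the unregularized problem. Their rate is $n^{-1/2}$, plus a Bellman completeness error that does not decrease with $n$. This leaves the following question.

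*How does the quality of the auxiliary class determine the best policy guarantee available from outcome labels?*

Our contributions are:

- **A fitted objective.** Replacing the population auxiliary by its best in-class fit can fail even with infinite data. We repair this by correcting competing auxiliaries for the reward already assigned to the trajectory prefix.
- **Policy and optimization guarantees.** Theorem 1 bounds suboptimality through a scalar recursion in the coverage and the auxiliary errors. It contains the earlier rate as a special case and gives $1/n$ under bounded ratios without completeness. Theorem 2 gives the corresponding result for a regression algorithm.
- **A matching lower bound.** Theorem 3 shows that the recursion is the minimax rate.

## 2 Preliminary

**Environment and trajectories.** Consider an MDP with steps $h=0,\dots,H-1$, finite action sets, reward $R$ and discount $\gamma\in(0,1]$. States include the step index and may include the whole history. Early termination is modeled by padding with a single dummy action. Write $x_h=(s_h,a_h)$, $C_H=\sum_{h<H}\gamma^h$, and
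$$S_k(r):=\sum_{j<k}\gamma^j r(x_j).$$

**Offline data.** We observe $n$ independent trajectories $\tau$ of a Markov policy $\pi_b$, with labels satisfying $\mathbb E[y\mid\tau]=S_H(R)$. Both $\pi_b$ and the transitions are unknown. We write $\mathbb E^b$ and $\|\cdot\|$ for the expectation and $L^2$ norm under the data law, and $\widehat{\mathbb E}$ for the sample average.

**Entropy-regularized objective.** For $\beta>0$, let
$$J(\pi)=\mathbb E^\pi\sum_h\gamma^h\big(R(x_h)-\beta\log\pi(a_h\mid s_h)\big),\qquad \Delta(\pi)=J(\pi^\star)-J(\pi),$$
where $\pi^\star$ maximizes $J$. A critic $Q$ defines
$$V_Q(s)=\beta\log\sum_a e^{Q(s,a)/\beta},\qquad \pi_Q=e^{(Q-V_Q)/\beta},\qquad \xi^Q(x_h)=\mathbb E[V_Q(s_{h+1})\mid x_h],$$
with $V_Q(s_H)=0$. The optimal critic satisfies $Q^\star=R+\gamma\xi^\star$, where $\xi^\star=\xi^{Q^\star}$, $V^\star=V_{Q^\star}$ and $\pi^\star=\pi_{Q^\star}$. Substituting $R=V^\star+\beta\log\pi^\star-\gamma\xi^\star$ into $J$ and telescoping gives, for every policy,
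$$\Delta(\pi)=\beta\sum_h\gamma^h\,\mathbb E^\pi\,\mathrm{KL}\big(\pi(\cdot\mid s_h)\,\|\,\pi^\star(\cdot\mid s_h)\big).\tag{1}$$

**Function classes.** The learner has a critic class $\mathcal Q$ and an auxiliary class $\Xi$ whose members vanish at step $H-1$. A known number $b$ bounds these functions, as specified in Assumption 2. Put $B=C_Hb$ and $\mathcal F=\mathcal Q\times\Xi$. A pair $f=(Q,\xi)$ implies the reward $r_f=Q-\gamma\xi$.

## 3 Prefix-Corrected Stochastic-TBRM

Let $\widehat{\mathcal J}_h(Q,c)=\widehat{\mathbb E}(V_Q(s_{h+1})-c)^2$. Stochastic-TBRM fits $S_H(r_f)$ to $y$ and asks $\xi$ to be a best response for this regression loss.

**An in-class best response can fail.** Take $H=2$, one state per step, two actions and $R\equiv0$. Let $\mathcal Q=\{Q^\star,Q'\}$ and $\Xi=\{\xi^\star,\xi'\}$, where
$$(Q'-Q^\star)(s_1,\cdot)=1,\quad (Q'-Q^\star)(s_0,\cdot)=\gamma(-\tfrac12,\tfrac12),\quad(\xi'-\xi^\star)(s_0,\cdot)=(\tfrac12,\tfrac32).$$
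The pair $(Q',\xi')$ implies rewards $-\gamma$ and $1$, so it fits every label. Moreover, $\xi'$ is the best response to $Q'$, with loss $1/4$ against $1$ for $\xi^\star$. The pair is therefore a global solution at every sample size, although $\pi_{Q'}\ne\pi^\star$.

**The correction.** Outcome labels allow reward to move between steps. When it has moved, $\xi^\star$ becomes a poor competitor. We compensate by adding the moved amount. For $f\in\mathcal F$ and $g=(Q_g,\xi_g)\in\mathcal F$, define
$$c_h^{f,g}:=\operatorname{clip}_{[-b,b]}\Big(\xi_g(x_h)+\gamma^{-(h+1)}S_{h+1}(r_g-r_f)\Big).$$
Let $\mathcal C_h(f)=\{\xi'(x_h):\xi'\in\Xi\}\cup\{c_h^{f,g}:g\in\mathcal F\}$, and set
$$\widehat\Gamma_h(f):=\widehat{\mathcal J}_h(Q,\xi(x_h))-\inf_{c\in\mathcal C_h(f)}\widehat{\mathcal J}_h(Q,c)\ \ge0 .$$
With weights $w_h=C_H\gamma^{h+2}$, our objective is
$$\widehat{\mathcal L}(f):=\widehat{\mathbb E}\big(S_H(r_f)-y\big)^2+\sum_{h=0}^{H-2}w_h\widehat\Gamma_h(f).\tag{2}$$
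Subtracting the best regression loss is the device of Antos et al. (2008). The new ingredient is the family $c_h^{f,g}$. In the example, it contains an exact predictor of $V_{Q'}(s_1)$ and so exposes the wrong pair.

### 3.1 Optimization and algorithm

Objective (2) is a minimax problem. The prefix correction also works with ordinary regressions on frozen targets, in the manner of fitted Q-iteration (Ernst et al., 2005). Let $\mathcal R=\{r_f:f\in\mathcal F\}$.

**Algorithm 1 (Backward prefix regression).** Set $U_H=y$. For $h=H-1,\dots,0$:

1. Choose $(r^h,\xi^h)\in\mathcal R\times\Xi$ minimizing $\widehat{\mathbb E}\big(S_{h+1}(r)+\gamma^{h+1}\xi(x_h)-U_{h+1}\big)^2$.
2. Define $\widehat Q=r^h+\gamma\xi^h$ at step $h$.
3. Set $U_h=S_h(r^h)+\gamma^hV_{\widehat Q}(s_h)$.

Return $\pi_{\widehat Q}$.

The rewards of the whole prefix are refitted at each step. For linear classes with convex parameter sets, each fit is a convex least-squares problem.

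## 4 Theoretical Analysis

All proofs are in Appendix A.

### 4.1 Policy guarantee

**Assumption 1 (Realizability).** $Q^\star\in\mathcal Q$ and $\xi^\star\in\Xi$.

**Assumption 2 (Boundedness and covering).** We have $|Q|,|V_Q|,|\xi|\le b$ on the classes, and $|y|\le2B$. The class $\mathcal F$ contains a sup-norm $\alpha$-net of finite size $N$, where $\alpha=b/(200Hn)$.

Exact labels satisfy $|y|\le 2B$ automatically. For bounded Lipschitz classes with $d$ parameters, $\log N=\widetilde O(d)$.

A *modulus* is a concave nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$. Let $\pi^{k,Q}$ follow $\pi_b$ before step $k$ and $\pi_Q$ from step $k$ on.

**Assumption 3 (Coverage).** There is a modulus $\omega$ such that, for all $Q\in\mathcal Q$, all $k,h$, and all measurable $g$ with values in $[0,1]$,
$$\mathbb E^{\pi^{k,Q}}g(x_h)\le\omega\big(\mathbb E^bg(x_h)\big).$$

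If the occupancy density ratios have $L^p$ norm at most $C$, Hölder's inequality gives $\omega(t)=Ct^{1-1/p}$. With $d_h^\pi$ the law of $x_h$, the earlier coefficient is
$$C_{\rm conc}=1+\sup_{Q\in\mathcal Q}\sum_h\chi^2(d_h^{\pi_Q}\|d_h^{\pi_b}).$$
Its finiteness implies Assumption 3. Indeed, $\pi^\star\ge e^{-2b/\beta}$, so every trajectory law is at most $e^{2Hb/\beta}\mathbb P^{\pi^\star}$. Any modulus for $\pi^\star$ alone, such as $\sqrt{C_{\rm conc}t}$, is therefore valid after multiplication by $e^{2Hb/\beta}$.

We measure the auxiliary class by the errors
$$\kappa_h:=b^{-2}\sup_{Q\in\mathcal Q}\inf_{\xi\in\Xi}\|(\xi-\xi^Q)(x_h)\|^2,\qquad h=0,\dots,H-2 .$$
They need not be small. Call step $h$ *complete* if $\kappa_h=0$. Define $\Phi_{\omega,\kappa}(\varepsilon):=t_0$ by the recursion
$$t_{H-1}=\varepsilon,\qquad t_h=\max\big\{t_{h+1},\ \min\{\kappa_h,\ \omega(t_{h+1})\}\big\}.\tag{3}$$
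Each step thus costs its approximation error or one application of the modulus, whichever is smaller.

**Theorem 1 (End-to-end policy guarantee).** *Suppose Assumptions 1–3 hold. Let $(\widehat Q,\widehat\xi)$ minimize (2) over $\mathcal F$ to within $\varepsilon_{\rm opt}$. For $\delta\in(0,1)$, put*
$$\iota=\log\frac{6HN^2}{\delta},\qquad\varepsilon=\frac{632\,\iota}{n}+\frac{4\varepsilon_{\rm opt}}{B^2},\qquad\bar\omega=384H^4\omega,\qquad\Phi=\Phi_{\bar\omega,\kappa}(\varepsilon).$$
*With probability at least $1-\delta$,*
$$\Delta(\pi_{\widehat Q})\le\min\Big\{9B\sqrt{C_{\rm conc}\,\Phi},\ \ \frac{768H^2B^2}{\beta\gamma^{H-1}}\,\omega\Big(\frac{\Phi}{H}\Big)\Big\}.\tag{4}$$

The estimator uses neither $\omega$ nor $\kappa$. We note three consequences.

*The earlier guarantee is a special case.* If every step is complete, then $\Phi=\varepsilon$, and the first bound does not use Assumption 3. It reads $O\big(\sqrt{C_{\rm conc}(\varepsilon_{\rm opt}+B^2\iota/n)}\big)$. This is the bound of Anonymous (2027, Theorem 3), up to constants and logarithms, with $b$ in place of their boundedness constants. Their oracle supplies the complete class $\Xi=\{\xi^Q:Q\in\mathcal Q\}$. Our learner need not know which auxiliary belongs to which critic.

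*Bounded ratios give rate $1/n$.* Let $\omega(t)=Ct$ and $\varepsilon_{\rm opt}=0$, and suppose that $K$ steps are incomplete. Then
$$\Delta(\pi_{\widehat Q})=O\Big(\frac{HB^2C\,\iota}{\beta\gamma^{H-1}n}\,(384H^4C)^K\Big).$$
A step with a known deterministic transition can always be made complete, since $\xi^Q$ is then computable. In a token-level model, $K$ need only count responses from users and tools.

*There is no error floor.* If $\omega$ is continuous at zero, then $\Phi\to0$ as $\varepsilon\to0$, however large the $\kappa_h$ are.

The estimator can also exploit nearly deterministic values. Let $\sigma^2=b^{-2}\max_h\|V^\star(s_{h+1})-\xi^\star(x_h)\|^2$.

**Proposition 1 (Small transition noise).** *Set $\varepsilon_{\rm opt}=112B^2\iota/n$. Among the $\varepsilon_{\rm opt}$-minimizers of (2), choose one minimizing $\sum_hw_h\widehat{\mathcal J}_h(Q,\xi(x_h))$. Then Theorem 1 holds with $\Phi$ replaced by $\min\{\Phi,\max\{\varepsilon,\sigma^2\}\}$.*

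### 4.2 Optimization guarantee

Let $\mathcal Q^+\supseteq\mathcal Q$ consist of the functions that agree at each step with some $r+\gamma\xi$, where $r\in\mathcal R$ and $\xi\in\Xi$.

**Theorem 2 (Guarantee for Algorithm 1).** *Suppose Assumptions 1–3 hold, with the boundedness and coverage conditions extended to $\mathcal Q^+$. Define $\kappa$ and $C_{\rm conc}$ using $\mathcal Q^+$. If every regression is solved to within $\varepsilon_{\rm opt}$, then with probability at least $1-\delta$ the output satisfies (4) with $\Phi=\Phi_{\bar\omega,\kappa}(2H^2\varepsilon)$.*

### 4.3 Lower bound

**Theorem 3 (The recursion is necessary).** *Fix $H,\gamma,\beta$, integers $1\le d\le n$, numbers $\kappa_0,\dots,\kappa_{H-2}\ge0$, and a modulus $\psi$ with $\psi(t)=1$ for $t\ge1$. There are classes $\mathcal Q,\Xi$ of size at most $2^d$ and a family of finite problems with the following properties.*

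1. *Rewards lie in $[0,1]$ and labels are exact. Assumptions 1–3 hold with $b=1+H\beta\log(6H)$ and $\omega=16H^2\psi$.*
2. *The auxiliary error at step $h$ is at most $\kappa_h$, and $\sigma^2\le\max_h\kappa_h$. The coverage and auxiliary error bounds also hold for $\mathcal Q^+$.*
3. *If $\psi(t)=\min\{1,Ct^{1-1/p}\}$, the density ratios have $L^p$ norm at most $16H^2C$.*
4. *Every learner has, on some problem in the family,*
$$\mathbb E\,\Delta(\widehat\pi)\ge\frac{\gamma^{2H}}{960\max\{1,\beta\}}\ \psi\Big(\Phi_{\psi,\kappa}\Big(\frac d{2n}\Big)\Big).$$

*The same statements hold when states are replaced by full histories.*

Concavity gives $\Phi_{c\psi,\kappa}(c\varepsilon)\le c^H\Phi_{\psi,\kappa}(\varepsilon)$ for $c\ge1$. Fix $H,\gamma,\beta$ and the above $b$. Consider all problems with modulus $16H^2\psi$, auxiliary errors at most $\kappa$, and classes of size at most $2^d$. By Theorems 1 and 3, their minimax risk is
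$$\widetilde\Theta\Big(\psi\big(\Phi_{\psi,\kappa}(d/n)\big)\Big).$$
For fixed, sufficiently large coverage constants, this gives the following rates.

| Density ratios | All steps complete | $K$ unrestricted steps |
|---|---|---|
| Bounded | $d/n$ | $d/n$ |
| Bounded in $L^p$, with $\rho=1-1/p$ | $(d/n)^{\rho}$ | $(d/n)^{\rho^{K+1}}$ |
| Bounded $\chi^2$ divergence | $(d/n)^{1/2}$ | $(d/n)^{2^{-(K+1)}}$ |

Under $\chi^2$ coverage, the rate $\sqrt{d/n}$ survives removal of the oracle precisely when all $\kappa_h$ are $\widetilde O(d/n)$. Proposition 1 is also sharp, because replacing each $\kappa_h$ by $\min\{\kappa_h,\sigma^2\}$ in (3) changes $t_0$ to $\min\{t_0,\max\{\varepsilon,\sigma^2\}\}$.

## 5 Conclusion

Recursion (3) describes the statistical cost of fitting the auxiliary critic from outcome-labeled trajectories, and prefix correction attains it. The bounds match in their dependence on sample size, class size, coverage and auxiliary error. They do not match in horizon, discount or temperature. If only $\pi^\star$ is assumed covered, our constants are exponential in $Hb/\beta$. The optimization result concerns Algorithm 1 and does not establish convergence of the original stochastic gradient updates.

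## A Proofs

### A.1 Auxiliary critic

We begin with a standard concentration bound for squared loss.

**Lemma 1.** *Consider a family of triples $(u,m,c)$ of functions of $(\tau,y)$, bounded by $A$, with $\mathbb E^b[(u-m)(c-m)]=0$. Suppose it contains a sup-norm $\nu$-net of size $M$. With probability at least $1-2Me^{-\iota}$, every triple satisfies*
$$\Big|\widehat{\mathbb E}\big[(u-c)^2-(u-m)^2\big]-\|c-m\|^2\Big|\le\tfrac12\|c-m\|^2+\zeta,\qquad\zeta=\frac{22A^2\iota}n+40A\nu .$$

*Proof.* The variable $\ell=(u-c)^2-(u-m)^2$ has mean $\|c-m\|^2$, absolute value at most $4A^2$, and second moment at most $16A^2\|c-m\|^2$. Bernstein's inequality and a union bound limit its deviation on the net to
$$\sqrt{32A^2\|c-m\|^2\iota/n}+\frac{16A^2\iota}{3n}\le\tfrac12\|c-m\|^2+\frac{22A^2\iota}{n}.$$
Moving to a net point changes $\ell$ by at most $16A\nu$. This costs at most $\frac52\cdot16A\nu$ in the stated inequality. ∎

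For a reward $r$ and a critic $Q$, define
$$X_k:=S_k(r-R)+\sum_{j\ge k}\gamma^j(Q-\gamma\xi^Q-R)(x_j),\qquad D_k:=S_k(r-R)+\gamma^k(V_Q-V^\star)(s_k).$$
The quantity $\|X_0\|^2$ is the reduced trajectory loss of Anonymous (2027).

**Lemma 2.** *Let $\widehat f=(Q,\xi)$ be the estimator of Theorem 1 and let $r=r_{\widehat f}$. With probability at least $1-\delta$, for all $k\le H-1$,*
$$\|X_k\|\le B\sqrt\varepsilon+\sqrt3\sum_{h=k}^{H-2}\min\big\{\gamma^{h+1}b\sqrt{\kappa_h},\ \|D_{h+1}\|\big\}.\tag{5}$$

*Proof.* Apply Lemma 1 to three kinds of families, with $f=(Q_f,\xi_f)$ ranging over $\mathcal F$.

- The triples $(y,S_H(R),S_H(r_f))$ have $A=2B$, $M=N$ and $\nu=2C_H\alpha$. Their slack $\zeta$ is at most $89B^2\iota/n$.
- For each $h\le H-2$, take the triples $(V_{Q_f}(s_{h+1}),\xi^{Q_f}(x_h),c)$ with $c\in\mathcal C_h(f)$. Orthogonality holds because $c$ depends only on $x_0,\dots,x_h$. Here $A=b$, $M=2N^2$ and $\nu=5C_H\alpha\gamma^{-(h+1)}$. The slacks satisfy $\sum_hw_h\zeta_h\le23B^2\iota/n$.
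- For each $h\le H-2$, take the triples with $u=m=V_{Q_f}(s_{h+1})$ and $c=\xi_f(x_h)$. Here $M=N$ and the slack is at most $\zeta_h$. These are used only for Proposition 1.

The total failure probability is at most $6HN^2e^{-\iota}=\delta$.

For $f^\star=(Q^\star,\xi^\star)$, the auxiliary is the conditional mean, so $\widehat\Gamma_h(f^\star)\le\zeta_h$. Write $\mathcal E=S_H(r-R)$. Comparing $\widehat f$ with $f^\star$ in (2) gives
$$\tfrac12\|\mathcal E\|^2+\sum_hw_h\widehat\Gamma_h(\widehat f)\le112B^2\iota/n+\varepsilon_{\rm opt}.$$
Set $z_h=2\widehat\Gamma_h(\widehat f)+4\zeta_h$. Then $\|\mathcal E\|^2+\sum_hw_hz_h\le B^2\varepsilon/2$. By Cauchy–Schwarz, $(\sum_h\gamma^{h+1}\sqrt{z_h})^2\le\sum_hw_hz_h$, and hence
$$\|\mathcal E\|+\sum_h\gamma^{h+1}\sqrt{z_h}\le B\sqrt\varepsilon.\tag{6}$$

Let $e_h=(\xi-\xi^Q)(x_h)$. For any $c\in\mathcal C_h(\widehat f)$, the second family gives $\widehat\Gamma_h(\widehat f)\ge\frac12\|e_h\|^2-\frac32\|c-\xi^Q(x_h)\|^2-2\zeta_h$. Therefore
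$$\|e_h\|\le\sqrt{z_h}+\sqrt3\,\|c-\xi^Q(x_h)\|.\tag{7}$$
The infimum of the last norm over $c\in\Xi$ is at most $b\sqrt{\kappa_h}$. For $c=c_h^{\widehat f,f^\star}$, the difference $c-\xi^Q(x_h)$ before clipping equals
$$-\gamma^{-(h+1)}\,\mathbb E^b[D_{h+1}\mid x_0,\dots,x_h].$$
Clipping cannot enlarge it, because $|\xi^Q|\le b$. Its norm is thus at most $\gamma^{-(h+1)}\|D_{h+1}\|$.

Finally, $X_k=\mathcal E+\sum_{h=k}^{H-2}\gamma^{h+1}e_h$. The triangle inequality with (6) and (7) proves (5). ∎

### A.2 Policy guarantee

For $X=\sum_h\phi_h(x_h)$ and Markov policies $\pi,\pi_b$, Yuan et al. (2025, Lemma 1) prove
$$(\mathbb E^\pi X)^2\le\Big(1+\sum_h\chi^2(d_h^\pi\|d_h^{\pi_b})\Big)\|X\|^2.\tag{8}$$
We adapt the variance decomposition behind this result to second moments and general moduli.

**Lemma 3.** *Suppose $\sum_h\|\phi_h\|_\infty\le M$ and $\pi$ satisfies the inequality of Assumption 3. Then*
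$$\mathbb E^\pi X^2\le12H^2M^2\,\omega\Big(\frac{\|X\|^2}{6HM^2}\Big).$$

*Proof.* Let $g_h$ and $v_h$ be the undiscounted action and state values of $\pi_b$ for the rewards $\phi_h$, with $v_H=0$. They are bounded by $M$. Put
$$A_h=g_h(x_h)-v_h(s_h),\qquad N_h=v_{h+1}(s_{h+1})-\mathbb E[v_{h+1}(s_{h+1})\mid x_h].$$
Telescoping gives $X=Y+\sum_hA_h$, where $Y=v_0(s_0)+\sum_hN_h$. Define
$$\rho_h(x_h)=A_h^2+\mathbb E[N_h^2\mid x_h]+\mathbf 1\{h=0\}v_0(s_0)^2\ \in[0,6M^2].$$
Under $\pi_b$ all terms of the decomposition are orthogonal, so $\|X\|^2=\sum_h\mathbb E^b\rho_h$. Under $\pi$ the terms of $Y$ remain orthogonal. Cauchy–Schwarz and coverage give
$$\mathbb E^\pi X^2\le(H+1)\sum_h\mathbb E^\pi\rho_h\le12HM^2\sum_h\omega\Big(\frac{\mathbb E^b\rho_h}{6M^2}\Big).$$
Jensen's inequality completes the proof. ∎

**Lemma 4.** *Let $Q\in\mathcal Q$ and $|r|\le2b$. Put $\Omega_k=384H^2B^2\,\omega\big(\|X_k\|^2/(96HB^2)\big)$. Then*
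$$\|D_k\|^2\le\Omega_k,\qquad\Delta(\pi_Q)\le\min\Big\{2\sqrt{C_{\rm conc}}\,\|X_0\|,\ \frac{2\Omega_0}{\beta\gamma^{H-1}}\Big\}.$$

*Proof.* Lemma 3 applies to $X_k$ with $M=4B$. It gives
$$\mathbb E^{\pi^{k,Q}}X_k^2+\mathbb E^{\pi^{k,Q^\star}}X_k^2\le\Omega_k.\tag{9}$$
The critic $Q$ is soft-optimal for the reward $Q-\gamma\xi^Q$, while $Q^\star$ is soft-optimal for $R$. Evaluate each optimal policy under the other reward, starting at $s_k$. With $\mathcal H_k=(x_0,\dots,x_{k-1},s_k)$, this yields
$$\mathbb E^{\pi^{k,Q^\star}}[X_k\mid\mathcal H_k]\le D_k\le\mathbb E^{\pi^{k,Q}}[X_k\mid\mathcal H_k].\tag{10}$$
Under both policies, $\mathcal H_k$ has its behavior law. Jensen's inequality and (9) therefore give $\|D_k\|^2\le\Omega_k$.

Next, $J(\pi_Q)=\mathbb EV_Q(s_0)-\mathbb E^{\pi_Q}X_0$. The left inequality of (10) at $k=0$ implies
$$\Delta(\pi_Q)\le\mathbb E^{\pi_Q}X_0-\mathbb E^{\pi^\star}X_0.$$
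Applying (8) to both terms proves the first policy bound.

For the second, let $p$ and $q$ be densities of the trajectory laws of $\pi_Q$ and $\pi^\star$. Cauchy–Schwarz and (9) give
$$\Delta(\pi_Q)^2\le\int(\sqrt p-\sqrt q)^2\int X_0^2(\sqrt p+\sqrt q)^2\le2\Omega_0\,\mathrm{KL}(p\|q).$$
By (1) and the chain rule, $\mathrm{KL}(p\|q)\le\Delta(\pi_Q)/(\beta\gamma^{H-1})$. Rearranging proves the claim. ∎

*Proof of Theorem 1.* Let $t_h$ solve (3) with modulus $\bar\omega$. We show by downward induction that $\|X_k\|^2\le20B^2t_k$. Suppose this holds at all indices above $k$.

For $k\le h\le H-2$, Lemma 4 gives $\|D_{h+1}\|^2\le B^2\bar\omega(t_{h+1})/H^2$. The corresponding minimum in (5) is at most
$$\Big(\gamma^hb+\frac BH\Big)\sqrt{\min\{\kappa_h,\bar\omega(t_{h+1})\}}\le\Big(\gamma^hb+\frac BH\Big)\sqrt{t_k}.$$
The coefficients sum to at most $2B$, and $\varepsilon\le t_k$. Hence $\|X_k\|\le(1+2\sqrt3)B\sqrt{t_k}$. Since $(1+2\sqrt3)^2<20$, the induction closes. Substituting $\|X_0\|^2\le20B^2\Phi$ into Lemma 4 gives (4). ∎

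*Proof of Proposition 1.* Work on the event of Lemma 2. The quantity $\widehat{\mathcal L}(f)-\widehat{\mathbb E}(y-S_H(R))^2$ is at least $-89B^2\iota/n$ for every $f$, and at most $23B^2\iota/n$ at $f^\star$. So $f^\star$ is an $\varepsilon_{\rm opt}$-minimizer. Comparing the selected pair with $f^\star$ through the third family gives
$$\sum_hw_h\|e_h\|^2\le\sum_hw_h\|V_Q(s_{h+1})-\xi(x_h)\|^2\le3B^2\sigma^2+92B^2\iota/n .$$
Thus $\|X_0\|^2\le2\|\mathcal E\|^2+2\sum_hw_h\|e_h\|^2\le20B^2\max\{\varepsilon,\sigma^2\}$. The bound $\|X_0\|^2\le20B^2\Phi$ still holds. Apply Lemma 4 with the smaller of the two. ∎

### A.3 Optimization guarantee

*Proof of Theorem 2.* Define $X_k,D_k$ using the pair $(r^k,\widehat Q)$. Set $r^H=R$, so that $X_H=0$. Let $Z_h$ be the fitted predictor at step $h$, and let
$$m_h=S_{h+1}(r^{h+1})+\gamma^{h+1}\xi^{\widehat Q}(x_h)$$
be the conditional mean of its target. Direct subtraction shows that $Z_h-m_h=X_h-X_{h+1}$.

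At each step, apply Lemma 1 to all possible targets and predictors. We may take $A=2B$, $M=N^4$ and $\nu=3C_H\alpha$, with $2\iota$ in place of $\iota$. The total failure probability is at most $\delta$, and each slack is at most $180B^2\iota/n$. For any competing predictor $c$, approximate optimality then gives
$$\|Z_h-m_h\|^2\le3\|c-m_h\|^2+720B^2\iota/n+2\varepsilon_{\rm opt}\le3\|c-m_h\|^2+2B^2\varepsilon.$$

The competitor $(R,\xi^\star)$ has $c-m_h=-\mathbb E^b[D_{h+1}\mid x_0,\dots,x_h]$, which vanishes at $h=H-1$. A competitor $(r^{h+1},\xi)$ has $c-m_h=\gamma^{h+1}(\xi-\xi^{\widehat Q})(x_h)$. Taking square roots and summing over $h\ge k$ proves (5) with $2H^2\varepsilon$ in place of $\varepsilon$.

Lemma 4 holds on $\mathcal Q^+$, and it allows a different reward for each $k$. The proof of Theorem 1 therefore applies unchanged. ∎

### A.4 Lower bound

*Proof of Theorem 3.* Let $t_h$ solve (3) with modulus $\psi$ and $t_{H-1}=d/(2n)$. Let $h_1<\dots<h_K$ be the indices $h\le H-2$ at which $t_h>t_{h+1}$, and put $h_{K+1}=H-1$. We call $h_k$ *decision step $k$*. Define
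$$m_1=\psi(t_0),\qquad m_{k+1}=t_{h_k}\quad(1\le k\le K+1).$$
The recursion, together with $\psi(t)\ge t$ on $[0,1]$, gives
$$m_{k+1}\le m_k\le\psi(m_{k+1}),\qquad m_{k+1}\le\kappa_{h_k}\ \ (k\le K),\qquad m_{K+2}=\frac d{2n}.\tag{11}$$
Put $\lambda=1/(6H)$ and $p_k=(1-\lambda)m_{k+1}/m_k$.

**Construction.** There are $6H$ actions and an unknown vector $\theta\in\{0,1\}^d$. Rewards are paid only at step $H-1$. A state is either *active*, with an index $i\in[d]$, or *settled*, with a payoff $z\in[0,1]$. A settled state remains settled and pays $z$ whatever actions are taken.

The episode starts active with probability $m_1$, with $i$ uniform. Otherwise it starts settled at $0$. Outside decision steps, actions have no effect and an active state remains active with the same index.

At an active decision state, each action is either *go* or *stop*. At decision step 1, half the actions are go, and stop settles at a payoff $z_0$. At later decision steps there is exactly one stop action, which settles at $0$. At decision step $K+1$, go pays $\theta_i$ and stop pays its payoff immediately.

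Let $\beta_h=\beta\gamma^{h+1-H}$ and $v_k(q)=\beta_{h_k}\log\big((1-\lambda)e^{q/\beta_{h_k}}+\lambda\big)$. For $j\in\{0,1\}$, define
$$q_{K+1}^j=j,\qquad q_k^j=(1-2\lambda)v_{k+1}(q_{k+1}^j)+\lambda,\qquad z_0=\tfrac12(q_1^0+q_1^1).$$
Each $v_k$ maps $[0,1]$ into itself with derivative at least $1-\lambda$. Hence all $q_k^j\in[0,1]$, and
$$q_1^1-q_1^0\ge(1-3\lambda)^K\ge\tfrac12.\tag{12}$$

At each decision step $k\le K$, an active state also carries a tag in $[2L]$. An unknown partition, one for each such step, divides the tags into $L$ *deep* and $L$ *shallow* tags. On arrival, the type is deep with probability $p_k$, and the tag is uniform within its type. The learner sees the tag but not its type. With $q=q_k^{\theta_i}$, the behavior policy and the transitions after go are as follows.

| Type | $\pi_b(\text{go})$ | Stay active | Settle at 1 | Settle at 0 |
|---|---|---|---|---|
| Deep | $1-\lambda$ | $\frac{1-2\lambda}{1-\lambda}$ | $\frac{\lambda(1-q)}{1-\lambda}$ | $\frac{\lambda q}{1-\lambda}$ |
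| Shallow | $\frac{\lambda p_k}{1-p_k}$ | $0$ | $q$ | $1-q$ |

At decision step $K+1$, set $\pi_b(\text{go})=p_{K+1}$. In all cases $\pi_b(\text{stop})\ge\lambda$.

Call a policy *symmetric* if it is uniform within the go set and within the stop set, and uniform at all other states. We take $\pi_b$ symmetric. Averaging over types, an active state at decision step $k\le K$ produces the following outcomes under $\pi_b$:
$$\text{stop}:1-p_k,\qquad\text{go, active}:(1-2\lambda)p_k,\qquad\text{go, }1:\lambda p_k,\qquad\text{go, }0:\lambda p_k.\tag{13}$$
These probabilities do not depend on $\theta$. They also show that, for every $k\le K+1$, the probability of being active and playing go at decision step $k$ is at most $m_{k+1}$.

**Realizability.** At step $h$, write
$$Q^\star=\gamma^{H-1-h}\bar Q+\beta\log(6H)\sum_{j=h+1}^{H-1}\gamma^{j-h}.$$
The Bellman equation becomes $\bar Q=R$ at the last step and $\bar Q(x_h)=\mathbb E[\bar V(s_{h+1})\mid x_h]$ earlier. Here $\bar V=\beta_h\log\big(\lambda\sum_ae^{\bar Q/\beta_h}\big)$ at step $h$.

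A settled state has $\bar V=z$, and non-decision steps preserve $\bar V$. By backward induction, go has value $q=q_k^{\theta_i}$ at decision step $k$ for both types. This is immediate for shallow states. For deep states it follows from
$$\frac{(1-2\lambda)v_{k+1}(q_{k+1}^{\theta_i})+\lambda(1-q)}{1-\lambda}=q.$$
So $Q^\star=Q^\theta$ and $\xi^\star=\xi^\theta$ do not depend on the tags or the partitions. Take $\mathcal Q=\{Q^\theta\}$ and $\Xi=\{\xi^\theta\}$. Assumptions 1 and 2 hold with the stated $b$.

**Auxiliary errors.** Fix any problem in the family and any $\theta'$. The true conditional mean of $V_{Q^{\theta'}}$ equals $\xi^{\theta'}$, except after go at an active decision step $k\le K$. There the two differ by at most $1$, since both are averages of values in an interval of length $1$. This event has probability at most $m_{k+1}\le\kappa_{h_k}$, and $b\ge1$. The auxiliary error bounds follow.

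Likewise, $V^\star(s_{h+1})-\xi^\star(x_h)$ vanishes off these events and is at most $1$ in absolute value on them. This bounds $\sigma^2$. Since every $r\in\mathcal R$ equals $\gamma(\xi^{\theta'}-\xi^{\theta''})$ before the last step, we treat $\mathcal Q^+$ separately at the end of the proof.

**Coverage.** Every $\pi^{k,Q}$ is symmetric. Let $W$ be the trajectory likelihood ratio of any symmetric policy $\pi$ against $\pi_b$. For $k\le K$, let $E_k$ be the event of playing go from a shallow state at decision step $k$. Let $E_{K+1}$ be the event of playing go from an active state at the last step. These events are disjoint, and $\mathbb P^b(E_k)\le m_{k+1}$.

Each go from a deep state contributes at most $(1-\lambda)^{-1}$ to $W$. The only other nontrivial factor ends the active part of the episode. It is at most $1/\lambda$ for stop, and at most $1/(\lambda p_k)$ on $E_k$. Since $(1-\lambda)^{-H}\le6/5$,
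$$W\le8H\,m_k/m_{k+1}\ \text{ on }E_k,\qquad W\le8H\ \text{ elsewhere}.$$
For $g\in[0,1]$ with $\mathbb E^bg=t$, (11) and concavity give
$$\mathbb E^\pi g\le8H\Big(t+\sum_{k=1}^{K+1}\frac{\psi(m_{k+1})}{m_{k+1}}\min\{t,m_{k+1}\}\Big)\le16H^2\psi(t).$$
If $\psi(t)\le Ct^{1-1/p}$ with $p<\infty$, the same bounds give $\mathbb E^bW^p\le(8H)^p(1+HC^p)$. For $p=\infty$ they give $W\le8HC$. Occupancy ratios are conditional expectations of $W$, so property 3 follows. These are trajectory-level bounds, so they also hold for full-history states.

**Indistinguishability.** Draw $\theta$ and the partitions independently and uniformly. Alongside the data, draw an active test episode with index $i$, including its tag at decision step 1 if there is one.

Consider the modified experiment in which tags are drawn without replacement within each type and step, across these $n+1$ episodes. Its total variation distance from the original is at most $H(n+1)^2/L$. Choose $L$ so that this is at most $1/20$.

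In the modified experiment, condition on $\theta$, the types, and the untagged data. By symmetry, the tags at each step form a uniformly random sequence of distinct elements. They therefore carry no further information about $\theta$. By (13), the untagged data depend on $\theta_i$ only if $E_{K+1}$ occurs in an episode with index $i$. This has probability at most $nm_{K+2}/d=1/2$. Consequently, every guess of $\theta_i$ in the original experiment errs with probability at least $1/4-1/20=1/5$.

**Suboptimality.** Run $\widehat\pi$ in the test episode up to step $h_1$. Guess $\theta_i=1$ exactly when it gives go probability greater than $1/2$ there. This is a valid guess even for a history-dependent policy.

By (12), the optimal values of go and stop differ by some $G\ge\gamma^{H-1-h_1}/4$, with sign determined by $\theta_i$. The two action sets have equal size. When the guess is wrong, data processing bounds the KL term in (1) from below by
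$$\mathrm{KL}\Big(\mathrm{Ber}\big(\tfrac12\big)\,\Big\|\,\mathrm{Ber}\Big(\frac1{1+e^{-G/\beta}}\Big)\Big)=\log\cosh\frac G{2\beta}\ge\frac13\min\Big\{\frac G{2\beta},\frac{G^2}{4\beta^2}\Big\}.$$
Every policy is active at step $h_1$ with probability $m_1$. By (1), the Bayes risk is at least
$$\frac{m_1}{5}\cdot\frac{\gamma^{h_1}}3\min\Big\{\frac G2,\frac{G^2}{4\beta}\Big\}\ge\frac{\gamma^{2H}}{960\max\{1,\beta\}}\,\psi(t_0).$$
This proves property 4.

**The class $\mathcal Q^+$.** Algorithm 1 and the proof of Theorem 2 remain valid for any subclass of $\mathcal R$ that contains $R$. The last sentence of property 2 refers to this choice: on the present family, we use the subclass of rewards that vanish before step $H-1$. Every member of the resulting $\mathcal Q^+$ agrees at each step with some $Q^\theta$. Its policy is therefore symmetric, and its auxiliary errors obey the bounds above. ∎

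## B Related work

**Outcome supervision.** Jia et al. (2025) introduced the change of trajectory measure, and Yuan et al. (2025) sharpened it to (8). The implied reward $Q-\gamma\xi$ and the reduced loss are taken from Anonymous (2027). Joint fitting of rewards and critics from outcomes appears in F. Chen et al. (2025) and Ren & Xie (2026), both under completeness. Ren and Xie obtain polynomial constants under single-policy coverage for the unregularized objective, so our result does not subsume theirs.

**Regularized offline learning.** Fast rates from KL curvature are known for contextual bandits (Zhao et al., 2025) and have been studied in MDPs and Markov games (Hao et al., 2026; A. Liu, 2026; C. Chen et al., 2026). H. Liu et al. (2026) obtain rate $n^{-1/2}$ under partial coverage, using stepwise rewards and structure beyond realizability. Lemma 4 uses the same curvature. To our knowledge, these works do not cover outcome labels with an incomplete auxiliary class.

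**Learning without completeness.** Propagation and amplification of regression error are classical themes (Munos & Szepesvári, 2008; Wang et al., 2021). Xie & Jiang (2021) avoid completeness through stronger coverage, and Zanette (2023) studies a relative measure of incompleteness. Our modulus is related to the transfer exponents of Hanneke & Kpotufe (2019).

Hiding states of equal value in a large random partition is due to Foster et al. (2022). Jia et al. (2024) use that technique to prove an exponential lower bound for policy evaluation from trajectories. The role of unknown propensities in our construction parallels Robins & Ritov (1997). Theorem 3 builds on these ideas to realize recursion (3) for any modulus and any sequence of auxiliary errors.
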